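# Sequential Tests That Attain Wald's Bound Under Arbitrary Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many detection problems provide a good fixed-sample-size statistic at every horizon, but no likelihood ratio that links these statistics over time. We show that Wald's savings need no such link. Let the statistics be jointly Gaussian with any known covariance, and let their means vary arbitrarily below 0 under the null hypothesis and above 1 under the alternative. We construct a test that controls both error probabilities for all such means. At every pair of error levels, and to within one look, it attains Wald's bound for independent data at the boundary means. Its power-one version attains the bound in the worst case over all alternatives. The proof reverses Wald's information inequality by means of log-concavity. We obtain a sequential robust matched filter for any two convex signal classes, and the exact limiting sample size of vector random distortion testing at fixed error levels. Under a spacing condition, we also prove that independent increments are least favourable for every truncated two-threshold design.

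**Index Terms**—Sequential probability ratio test (SPRT), robust hypothesis testing, random distortion testing (RDT), group sequential tests, log-concavity.

## I. INTRODUCTION

Fixed-sample-size (FSS) tests tolerate large amounts of model uncertainty. For any two convex classes of signals in Gaussian noise, the matched filter of the closest pair is minimax [7]. Exact sequential theory asks for much more. Wald's SPRT [3] minimizes both expected sample sizes [4], but it needs one pair of laws whose likelihood ratio can be followed through time. Four approaches are in use when the hypotheses are composite or the data are dependent.

The first seeks a least favourable pair that serves at all horizons [5], [6]. Such a pair need not exist when the constraints couple different samples.

The second applies an FSS test at each look and divides the error probability among the looks. This is done for convex hypotheses in [8], [9], and for RDT by Khanduri et al. [1]. It is general, but it pays for a union bound.

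The third proves optimality as the error levels tend to zero; see [10] for dependent data and [11] for recent work on robust tests. It does not identify the best performance at a given level.

The fourth comes from clinical trials, where the statistics may lack independent increments. Error spending [12], [13] controls the level under any known covariance. Orthogonalization [14], [15] restores independent increments and is efficient against a specified mean profile. Its weights can be negative, so it can lose error control when the means are only known to satisfy inequalities.

RDT [1], [2] shows why more is needed. It tests whether the running mean of an unknown signal stays within a tolerance, and [1] leaves open both optimality and the vector case. The direction of the running mean is unconstrained. The noise in the natural statistic is a projection on this direction, so the signal determines the correlation between looks. The observer can estimate that correlation but cannot choose it. This leads to the following question. *Can some dependence between Gaussian test statistics make sequential testing slower than Wald's formula predicts?*

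We show that it cannot. Our test, *SeqELR*, places its thresholds so that every exit event has a prescribed likelihood ratio. It is monotone in the statistics, and its thresholds at a look use only the covariances up to that look. The main contributions are as follows:

- We prove a reverse form of Wald's inequality (Theorem 5.2) and deduce that Wald's bound is attainable for every covariance (Theorem 5.3). This is the main result. We know of no earlier result that attains the bound at fixed levels for arbitrary covariances and time-varying means.
- We show that, under a spacing condition, error spending performs at least as well under any covariance as under independent increments (Theorem 5.4).
- We apply the main result to convex signal classes (Corollary 6.1) and to vector RDT (Theorem 6.2).

Section II states the problem. Section III gives Wald's bound and the inequality that reverses it. Section IV defines SeqELR and Section V analyzes it. Section VI contains the applications, and Section VII concludes.

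*Notation:* $\Phi$ is the standard normal cdf and $z_\gamma=\Phi^{-1}(1-\gamma)$. The vector of ones is $\mathbf 1$, and $\langle Y\rangle_N=\frac1N\sum_{n\le N}Y_n$. We set $\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, with $0\log0=0$. We use the following standard facts.

*Lemma 1.1:* Let $G$ be a standard Gaussian vector.

(i) [17] If $E$ is convex with nonempty interior, then $x\mapsto\log\mathbb P[G+x\in E]$ is concave.

(ii) [20] If $f$ is $C^1$ and $c$-Lipschitz, then $\mathrm{Var}f(G)\le\mathbb E\|\nabla f(G)\|^2$, and $\mathbb P[f(G)-\mathbb Ef(G)\ge x]\le e^{-x^2/2c^2}$ for $x>0$.

## II. PROBLEM STATEMENT

Let $0=I_0<I_1\le I_2\le\cdots$ tend to infinity. We consider the problem

$$
\begin{cases}
\text{Observation: } Z_k=r_k+V_k,\quad k\ge1,\\
V\text{ centered Gaussian with known covariance }\Sigma,\quad \Sigma_{kk}\le1/I_k,\\
\mathcal H_0:\ r_k\le0\text{ for all }k,\\
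\mathcal H_1:\ r_k\ge1\text{ for all }k.
\end{cases}\tag{1}
$$

Here $Z_k$ is the normalized FSS statistic at look $k$, and $I_k$ is its information. Nothing else is assumed about $\Sigma$, which may be singular. We take $r$ deterministic; a random $r$ independent of $V$ is handled by conditioning. For real $\theta$, we write $\mathbb P_\theta$ for the law when $r\equiv\theta$, and $\dot{\mathbb P}_\theta[E]=\partial_\theta\mathbb P_\theta[E]$.

A test is a stopping time $T$ with a decision $\mathcal D\in\{0,1\}$ on $[T<\infty]$. It may use independent randomization. Let $\alpha>0$, $\beta\ge0$ and $\alpha+\beta<1$. The class $\mathcal C(\alpha,\beta)$ consists of the tests whose probabilities of false alarm (PFA) and missed detection (PMD) satisfy

$$\sup_{r\in\mathcal H_0}\mathbb P_r[\mathcal D=1]\le\alpha,\qquad \sup_{r\in\mathcal H_1}\mathbb P_r[\mathcal D=0]\le\beta .$$

The case $\beta=0$ covers power-one tests, which stop only to reject $\mathcal H_0$.

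*Example 1 (The classical rules fail):* Wald's one-sided rule rejects when $I_k(Z_k-\frac12)\ge\log(1/\alpha)$. Let the $V_k$ be independent with variances $1/I_k=1/(ks)$. About $1/s$ looks have $1\le I_k\le2$, and each raises a false alarm with probability bounded away from zero. Hence the PFA tends to 1 as $s\to0$.

One could instead use the exact likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$. If $(V_1,V_2)$ is nonsingular and $\Sigma_{12}>\Sigma_{22}$, its logarithm at look 2 gives $Z_1$ a negative weight. The PFA of this rule tends to 1 as $r_1\to-\infty$. ■

## III. WALD'S BOUND AND ITS REVERSAL

The *canonical* covariance is $\Sigma^*_{jk}=1/I_{\max(j,k)}$. It is that of running means of independent observations. Define

$$W_0=2\,\mathrm{kl}(1-\alpha,\beta),\qquad W_1=2\,\mathrm{kl}(1-\beta,\alpha).$$

For $\beta=0$, we have $W_1=2\log(1/\alpha)$.

*Proposition 3.1 (Wald [3]):* If $\Sigma=\Sigma^*$, every test in $\mathcal C(\alpha,\beta)$ has $\mathbb E_i[I_T]\ge W_i$ for $i=0,1$.

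PROOF: Suppose $\mathbb E_i[I_T]<\infty$. By Wald's identity, the Kullback–Leibler divergence of $\mathbb P_i$ from $\mathbb P_{1-i}$ on the stopped data is $\mathbb E_i[I_T]/2$. By data processing, it is at least the divergence on the event $[\mathcal D=i]$, which is at least $W_i/2$. ■

Thus the decision carries at most the information spent. The next result gives a condition under which a convex event carries at least that much.

*Proposition 3.2:* Let $\mathbf U\sim\mathcal N(\theta\mathbf m,\Gamma)$ under $\mathbb P_\theta$, with $\Gamma$ nonsingular. Let $E$ be the event that $\mathbf U$ lies in a given convex set with nonempty interior. Set $\psi(\theta)=\log\mathbb P_\theta[E]$ and $\ell=\psi(1)-\psi(0)$.

(i) We have $\psi'(1)\le\ell\le\psi'(0)$.

(ii) Suppose a coordinate $U$ of $\mathbf U$ has mean $\theta$ and variance at most $1/t$, and that $\mathbb E_1[U\mid E]-\mathbb E_0[U\mid E]\le\kappa\le1$. Then

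$$\psi'(1)+\tfrac12(1-\kappa)^2t\ \le\ \ell\ \le\ \psi'(0)-\tfrac12(1-\kappa)^2t .$$

PROOF: Statement (i) follows from Lemma 1.1(i).

For (ii), whiten the observation so that it becomes $G+\theta h$, and regard $E$ as a convex set in these coordinates. Then $U=v^\top(G+\theta h)$, where $v^\top h=1$ and $\|v\|^2\le1/t$. The function $f(x)=-\log\mathbb P[G+x\in E]$ is convex. Differentiation gives

$$\nabla f(x)=x-\mathbb E[G+x\mid G+x\in E],\qquad \nabla^2f(x)=\mathrm{Id}-\mathrm{Cov}[G\mid G+x\in E]\preceq\mathrm{Id}.$$

We use the standard inequality for smooth convex functions [18, Theorem 2.1.5]. The function $g(y)=f(y)-f(x)-\nabla f(x)^\top(y-x)$ satisfies $0\le g(y-\nabla g(y))\le g(y)-\frac12\|\nabla g(y)\|^2$. Hence

$$f(y)-f(x)-\nabla f(x)^\top(y-x)\ge\tfrac12\|\nabla f(y)-\nabla f(x)\|^2 .$$

For $(x,y)=(0,h)$ and $(h,0)$, the left side equals $\psi'(0)-\ell$ and $\ell-\psi'(1)$, respectively. Finally,

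$$v^\top(\nabla f(h)-\nabla f(0))=1-\big(\mathbb E_1[U\mid E]-\mathbb E_0[U\mid E]\big)\ge1-\kappa .$$

The Cauchy–Schwarz inequality completes the proof. ■

## IV. ALGORITHM: SeqELR

To use Proposition 3.2, each exit event must be convex, have a prescribed likelihood ratio, and have a small $\kappa$. A jump from $Z_{k-1}$ to $Z_k$ can overshoot and destroy the last two properties. Overshoot is treated for likelihood ratio martingales in [16]. No such martingale is available here, so we move from one statistic to the next in small steps and add a little noise at each step.

Fix $0\le B<1<A$ and nondecreasing integers $J_k\ge\max(k^2,I_k^2)$. Let $\zeta_{k,j}$ be i.i.d. standard normal variables, independent of $V$. Set $U_0=0$ and, for $1\le j\le J_k$,

$$U_{k,j}=\Big(1-\frac j{J_k}\Big)U_{k-1}+\frac j{J_k}Z_k+J_k^{-3/4}\sum_{i\le j}\zeta_{k,i},\qquad U_k=U_{k,J_k}.\tag{2}$$

All the steps $(k,j)$ are carried out at look $k$ and need no further data. Each step contains a fresh $\zeta$, so every initial segment of the $U_{k,j}$ is a nonsingular Gaussian vector. We have $\mathrm{Var}\,U_k\le2/I_k$. For $k\ge2$, convexity of the variance gives

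$$\mathbb E_\theta[U_{k,j}]=\theta,\qquad \mathrm{Var}\,U_{k,j}\le1/I_{k-1}+2J_{k-1}^{-1/2}.\tag{3}$$

### A. Thresholds

Consider one step. Let $U$ be its statistic, and let $C$ be the event that no earlier step has stopped the test. Define the deterministic thresholds

$$
\begin{aligned}
\lambda_H&=\inf\{x\in\mathbb R:\ \mathbb P_1[C,U>x]\ge A\,\mathbb P_0[C,U>x]\},\\
\lambda_L&=\sup\{x\in\mathbb R:\ x\le\lambda_H,\ \mathbb P_1[C,U\le x]\le B\,\mathbb P_0[C,U\le x]\},
\end{aligned}\tag{4}
$$

with $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. The *exit events* of the step are $E^H=C\cap[U>\lambda_H]$ and $E^L=C\cap[U\le\lambda_L]$. The test continues on $C'=C\cap[\lambda_L<U\le\lambda_H]$. All these events are boxes in the variables (2), and hence convex. If $B=0$, then $\lambda_L=-\infty$ and there are no lower exits.

> **Algorithm 1: SeqELR**
>
> For $k=1,2,\dots$, observe $Z_k$. Then, for $j=1,\dots,J_k$:
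> 1. Compute $U_{k,j}$ from (2), and $\lambda_H,\lambda_L$ from (4).
> 2. If $U_{k,j}>\lambda_H$, stop with $T=k$ and $\mathcal D=1$.
> 3. If $U_{k,j}\le\lambda_L$, stop with $T=k$ and $\mathcal D=0$.

*Proposition 4.1:*

(i) At each step, $\mathbb P_1[E^H]\ge A\,\mathbb P_0[E^H]$ and $\mathbb P_1[E^L]\le B\,\mathbb P_0[E^L]$.

(ii) At each step and for all $x$,

$$\mathbb P_1[C',U>x]\le A\,\mathbb P_0[C',U>x],\qquad \mathbb P_1[C',U\le x]\ge B\,\mathbb P_0[C',U\le x].\tag{5}$$

(iii) Run the test with the same $(V,\zeta)$ for two mean sequences $r\le r'$. If it rejects under $r$, it rejects no later under $r'$. If it accepts under $r'$, it accepts no later under $r$.

PROOF: Statement (i) follows from (4) by continuity in $x$.

For $\lambda_L<x<\lambda_H$, both inequalities in (4) fail. Subtracting those of (i) gives (5) for such $x$. The other values of $x$ follow by continuity or are trivial.

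For (iii), each $U_{k,j}$ is nondecreasing in $r$, and the thresholds do not depend on $r$. ■

The inequalities (5) also hold before the first step, for the sure event and the statistic $U_0=0$.

*Remark 1:* The likelihood ratio of $U$ on $C$ need not be monotone. Rule (4) pools the values on which monotonicity fails, as isotonic regression does. An exit event may therefore cover a wide range of values of $U$. On such an event, however, $U$ is not appreciably larger under $\mathbb P_1$ than under $\mathbb P_0$. This is all that Proposition 3.2(ii) needs. ■

### B. Truncation window

Let $\alpha_2,\beta_2\in(0,1/2)$ and $I_m\ge(z_{\alpha_2}+z_{\beta_2})^2$. If the test is still running after look $m$, one may stop and decide 1 exactly when $Z_m>z_{\alpha_2}/\sqrt{I_m}$. This adds at most $\alpha_2$ to the PFA and $\beta_2$ to the PMD, and it can only decrease $T$. We therefore analyze the untruncated test.

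## V. ANALYSIS

Fix $\epsilon>0$ and put $\epsilon_k=2^{-k}\epsilon$. For an exit event $E$, let $\Lambda=A$ if it is an upper exit and $\Lambda=B$ if it is a lower exit. Lemma A.2 shows that the $J_k$ can be chosen, independently of $\Sigma$, so that every exit event of look $k$ satisfies

$$\big|\mathbb P_1[E]-\Lambda\mathbb P_0[E]\big|\le\epsilon_k\big(\mathbb P_0[E]+1/J_k\big),\tag{6}$$

$$\dot{\mathbb P}_0[E]\ge\big(\log\Lambda+\tfrac12I_{k-1}\big)\mathbb P_0[E]-\epsilon_k\big(\mathbb P_0[E]+1/J_k\big),\tag{7}$$

$$\dot{\mathbb P}_1[E]\le\big(\log\Lambda-\tfrac12I_{k-1}\big)\mathbb P_1[E]+\epsilon_k\big(\mathbb P_1[E]+1/J_k\big).\tag{8}$$

We make this choice, and write $\alpha'=\mathbb P_0[\mathcal D=1]$ and $\beta'=\mathbb P_1[\mathcal D=0]$.

### A. False alarm and missed detection probabilities

*Theorem 5.1:* SeqELR stops $\mathbb P_1$-almost surely, and also $\mathbb P_0$-almost surely if $B>0$. Its PFA is at most $\alpha'$ throughout $\mathcal H_0$, and its PMD is at most $\beta'$ throughout $\mathcal H_1$. Moreover, $\alpha'\le1/A$ and

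$$|1-\beta'-A\alpha'|\le2\epsilon,\qquad |\beta'-B(1-\alpha')|\le2\epsilon.\tag{9}$$

PROOF: Apply (5) at the last step of look $k$ with $x=\frac12$:

$$\mathbb P_1[T>k]\le A\,\mathbb P_0[U_k>\tfrac12]+\mathbb P_1[U_k\le\tfrac12]\le(A+1)\Phi(-\sqrt{I_k/8})\to0 .$$

Letting $x\to\mp\infty$ in (5) gives

$$B\,\mathbb P_0[T>k]\le\mathbb P_1[T>k]\le A\,\mathbb P_0[T>k].\tag{10}$$

This proves termination. The uniform error bounds follow from Proposition 4.1(iii). Summing Proposition 4.1(i) over the upper exits gives $\alpha'\le1/A$. Look $k$ has at most $J_k$ exits of each type, so summing (6) over each type gives (9). ■

### B. Stopping time

*Theorem 5.2 (Reverse Wald inequality):* SeqELR satisfies

$$\tfrac12\mathbb E_1[I_{T-1}]\le(1-\beta')\log A+\beta'\log B+3\epsilon .$$

If $B>0$, it also satisfies

$$\tfrac12\mathbb E_0[I_{T-1}]\le-\alpha'\log A-(1-\alpha')\log B+3\epsilon .$$

PROOF: The exit events of looks $1,\dots,k$, together with $[T>k]$, form a finite partition. Their probabilities sum to 1 for every $\theta$, so

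$$\sum_E\dot{\mathbb P}_\theta[E]+\dot{\mathbb P}_\theta[T>k]=0.\tag{11}$$

Proposition 3.2(i) and (10) give

$$\dot{\mathbb P}_1[T>k]\le\mathbb P_1[T>k]\log A,\qquad \dot{\mathbb P}_0[T>k]\ge\mathbb P_0[T>k]\log B .$$

Both are trivial if $[T>k]$ is a null event. Insert the first bound and (8) into (11) at $\theta=1$. The error terms of look $l$ total at most $3\epsilon_l$. Therefore

$$0\le\mathbb E_1\big[\log\Lambda-\tfrac12I_{T-1};\,T\le k\big]+\mathbb P_1[T>k]\log A+3\epsilon .$$

Let $k\to\infty$, using Theorem 5.1 and monotone convergence. This gives the first claim. The second follows in the same way from (7) at $\theta=0$. ■

### C. Trade-off: Error probabilities vs stopping time

*Theorem 5.3 (Main result):* Consider (1) with any covariance $\Sigma$, and let $\varepsilon>0$.

(i) Some test in $\mathcal C(\alpha,0)$ satisfies

$$\sup_{r\in\mathcal H_1}\mathbb E_r[I_{T-1}]\le2\log(1/\alpha)+\varepsilon .$$

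(ii) For $\beta>0$, some test in $\mathcal C(\alpha,\beta)$ satisfies both

$$\mathbb E_0[I_{T-1}]\le W_0+\varepsilon\quad\text{and}\quad\mathbb E_1[I_{T-1}]\le W_1+\varepsilon .$$

(iii) For $\beta>0$, some test in $\mathcal C(\alpha,\beta)$ satisfies both

$$\sup_{r\in\mathcal H_0}\mathbb E_r[I_{T-1}]\le2\log(1/\beta)+\varepsilon\quad\text{and}\quad\sup_{r\in\mathcal H_1}\mathbb E_r[I_{T-1}]\le2\log(1/\alpha)+\varepsilon .$$

Up to look $k$, these tests depend on $\Sigma$ only through its leading $k\times k$ block.

PROOF:

*Proof of (i):* Take $A=1/\alpha$, $B=0$ and $\epsilon=\varepsilon/6$. Theorems 5.1 and 5.2 give the level and the bound at $r\equiv1$. Proposition 4.1(iii) extends the bound to $\mathcal H_1$.

*Proof of (ii):* Choose $\alpha_1\in(0,\alpha)$ and $\beta_1\in(0,\beta)$ so that $W_i(\alpha_1,\beta_1)<W_i+\varepsilon$ for both $i$. Take $A=(1-\beta_1)/\alpha_1$ and $B=\beta_1/(1-\alpha_1)$. The system $1-y=Ax$, $y=B(1-x)$ has the unique solution $(\alpha_1,\beta_1)$. By (9), $(\alpha',\beta')\to(\alpha_1,\beta_1)$ as $\epsilon\to0$, uniformly in $\Sigma$. The right sides in Theorem 5.2 then tend to $W_i(\alpha_1,\beta_1)/2$. Any sufficiently small $\epsilon$ proves the claim.

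*Proof of (iii):* Run the test of (i) on $(Z_k)$ at level $\alpha$, and a second such test on $(1-Z_k)$ at level $\beta$. Stop as soon as either stops. Decide 1 if the first has stopped, and 0 otherwise.

The last statement holds because $A$, $B$ and the $J_k$ do not depend on $\Sigma$, and (4) involves only past and present statistics. ■

*Remark 2:* Suppose $I_k-I_{k-1}\le s$ for all $k$. The bounds then hold for $\mathbb E[I_T]$ after adding $s$. By Proposition 3.1, the constants in (i) and (ii) are the best that can hold for all covariances. In (iii), the excess over $W_i$ is $O(\max(\alpha,\beta)\log\frac1{\alpha\beta})$. For $\alpha=\beta=0.01$, the bounds in (ii) and (iii) are 9.01 and 9.21. An FSS test based on $Z_k$ needs information 21.65. ■

### D. Other truncated designs

Theorem 5.3 matches the SPRT. Under a spacing condition, every two-threshold design can be matched, without added noise. Fix $m$ looks, and let $\Sigma_k$ be the leading $k\times k$ block of $\Sigma$.

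*Assumption 5.1:* $\Sigma_m$ is nonsingular, $\Sigma_{kk}=1/I_k$ for $k\le m$, and $\mathbf 1^\top\Sigma_{k-1}^{-1}\mathbf 1<I_k$ for $2\le k\le m$. ■

Thus each statistic is more precise than the best linear unbiased combination of the earlier ones. An equivalent form of the last condition is $\Sigma_{k-1}-\mathbf 1\mathbf 1^\top/I_k\succ0$.

A *design* has thresholds $a_k\le b_k$ in $[-\infty,\infty]$. It stops at the first look with $Z_k>b_k$ (rejection) or $Z_k\le a_k$ (acceptance). Let $\mathsf R_k$ and $\mathsf A_k$ be the events of rejection and acceptance by look $k$.

Take any design for $\Sigma^*$, and mark its probabilities with a star. The *calibrated* design for $\Sigma$ has thresholds chosen successively so that $\mathbb P_0[\mathsf R_k]=\mathbb P^*_0[\mathsf R_k]$ and $\mathbb P_0[\mathsf A_k]=\mathbb P^*_0[\mathsf A_k]$. Such thresholds exist by continuity. This is error spending [12], [13], applied to both boundaries.

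*Theorem 5.4 (Independent increments are least favourable):* Under Assumption 5.1, for all $k\le m$ and $\theta\ge0$,

$$\mathbb P_\theta[\mathsf R_k]\ge\mathbb P^*_\theta[\mathsf R_k],\qquad \mathbb P_\theta[\mathsf A_k]\le\mathbb P^*_\theta[\mathsf A_k].$$

Both inequalities are reversed for $\theta\le0$.

PROOF: Let $v>0$ satisfy $\Sigma_k\succeq v\mathbf 1\mathbf 1^\top$. We can realize $(Z_1,\dots,Z_k)$ as $S\mathbf 1$ plus an independent centered Gaussian vector, with $S\sim\mathcal N(\theta,v)$. The same holds for $\Sigma^*$, since $v\le1/I_k$. Say that a calibrated design *dominates at $(k,v)$* if, for all $x$,

$$\mathbb P_0[\mathsf R_k,S>x]\ge\mathbb P_0^*[\mathsf R_k,S>x],\qquad \mathbb P_0[\mathsf A_k,S>x]\le\mathbb P_0^*[\mathsf A_k,S>x].\tag{12}$$

Domination implies the claim for $k$. Indeed, $d\mathbb P_\theta/d\mathbb P_0=e^{\theta S/v-\theta^2/2v}$ is monotone in $S$, and the total masses in (12) agree.

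Domination at $(k,v)$ also implies domination at $(k,v')$ for $v'<v$. Under $\mathbb P_0$, the variable for $v'$ can be taken as $(v'/v)S$ plus independent noise, and we average (12) over that noise.

Put $v_k=1/I_{k+1}$ for $k<m$, and take $v_m>0$ small. Then $\Sigma_k\succ v_k\mathbf 1\mathbf 1^\top$ and $v_k<1/I_k$ for $1\le k\le m$. We prove domination at $(k,v_k)$ by induction. For $k=0$ the events are empty.

*Step 1.* Assume domination at $(k-1,1/I_k)$, and let $S$ be the corresponding variable. Form an auxiliary calibrated design that uses $S$ in place of $Z_k$ at look $k$. For $\Sigma^*$, this replacement does not change the joint law. Set $p=\mathbb P_0[\mathsf R_k\setminus\mathsf R_{k-1}]$ and $q=1-\mathbb P_0[\mathsf R_{k-1}]-\mathbb P_0[\mathsf A_k]$. Both the auxiliary and the canonical design satisfy

$$
\begin{aligned}
\mathbb P_0[\mathsf R_k,S>x]&=\min\big\{\mathbb P_0[S>x]-\mathbb P_0[\mathsf A_{k-1},S>x],\ \mathbb P_0[\mathsf R_{k-1},S>x]+p\big\},\\
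\mathbb P_0[\mathsf A_k,S>x]&=\max\big\{\mathbb P_0[\mathsf A_{k-1},S>x],\ \mathbb P_0[S>x]-\mathbb P_0[\mathsf R_{k-1},S>x]-q\big\}.
\end{aligned}
$$

By the induction hypothesis, the auxiliary design dominates at $(k,1/I_k)$, and hence at $(k,v_k)$.

*Step 2.* We compare the actual and auxiliary designs, which coincide in law if $k=1$. Now let $S$ have variance $v_k$, and condition on $S=x$. Both observation vectors then have mean $x\mathbf 1$. Their covariances are nonsingular and have the form required by Lemma B.1, with $\sigma^2=1/I_k-v_k$.

Let $\Psi(x)$ be the actual minus the auxiliary conditional probability of rejection at look $k$. Calibration gives $\mathbb E_0[\Psi(S)]=0$, so the continuous function $\Psi$ has a zero. By Lemma B.1, $\Psi$ is nonpositive to the left of this zero and nonnegative to the right. Hence $\mathbb E_0[\Psi(S);S>x]\ge0$ for all $x$. If the threshold is infinite or look $k$ is never reached, then $\Psi\equiv0$.

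The same argument applies to the event that look $k$ is reached and its lower threshold is exceeded. This gives the opposite inequality for acceptance. Together with Step 1, these inequalities prove (12). ■

## VI. APPLICATIONS AND DISCUSSION

In this section, we observe $Y_n=\Xi_n+X_n\in\mathbb R^d$. The $X_n$ are i.i.d. standard Gaussian vectors, independent of the signal $\Xi$. We condition on $\Xi$ throughout.

### A. Convex signal classes

Let $\mathcal S_0$ and $\mathcal S_1$ be nonempty convex sets of signal sequences. Let $D_N$ be the Euclidean distance between their restrictions to the first $N$ samples, with $D_0=0$. An FSS test with levels $(\alpha,\beta)$ needs $D_N^2\ge(z_\alpha+z_\beta)^2$. The closest pair may change with $N$ in any way.

*Corollary 6.1:* Suppose $D_N\to\infty$, and let $\beta,\varepsilon>0$. There is a test of $\Xi\in\mathcal S_0$ against $\Xi\in\mathcal S_1$ with PFA at most $\alpha$, PMD at most $\beta$, and

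$$\sup_{\mathcal S_0}\mathbb E[D_{T-1}^2]\le2\log(1/\beta)+\varepsilon,\qquad \sup_{\mathcal S_1}\mathbb E[D_{T-1}^2]\le2\log(1/\alpha)+\varepsilon .$$

PROOF: Start the looks at the first $N$ with $D_N>0$. Let $w_N$ be the element of least norm in the closure of the restriction of $\mathcal S_1-\mathcal S_0$. Then $\|w_N\|=D_N$, and $w_N^\top w\ge D_N^2$ for every $w$ in that set. Define

$$Z_N=\frac{w_N^\top(Y_1,\dots,Y_N)-\sup_{\xi\in\mathcal S_0}w_N^\top(\xi_1,\dots,\xi_N)}{D_N^2}.$$

These statistics satisfy (1) with $I_N=D_N^2$ and a known covariance. Apply Theorem 5.3(iii). ■

This guarantee holds for every pair of classes. We do not claim that it is minimax for each pair.

### B. Vector random distortion testing

Write $\rho_N=\|\langle\Xi\rangle_N-\xi_0\|$. The vector form of the problem in [1] is

$$\mathcal H_0:\ \rho_N\le\tau\ \text{ for all }N\ge N_0,\qquad \mathcal H_1:\ \rho_N\ge\tau+\delta\ \text{ for all }N\ge N_0 .$$

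The class $\mathcal C(\alpha,\beta)$ now refers to these hypotheses. A *boundary signal* satisfies its hypothesis with equality for all $N\ge N_0$. The direction of its running mean is arbitrary. Corollary 6.1 does not apply, because $\mathcal H_1$ is not convex.

*Theorem 6.2:* Fix $\alpha$ and $\beta$. Let $\delta\to0$, with $N_0\delta^2\to0$ and $d\delta^2/\tau^2\to0$.

(i) We have $\inf_{\mathcal C(\alpha,0)}\sup_{\mathcal H_1}\delta^2\,\mathbb E[T]\to2\log(1/\alpha)$.

(ii) Let $\beta>0$. There are truncated tests in $\mathcal C(\alpha,\beta)$ for which the supremum of $\delta^2\,\mathbb E[T]$ over the boundary signals of $\mathcal H_i$ tends to $W_i$, for both $i$. No test in $\mathcal C(\alpha,\beta)$ makes either supremum smaller than $W_i$.

PROOF: Take $\xi_0=0$ and a unit vector $e$. The lower bounds follow from Proposition 3.1, applied to the constant signals $\tau e$ and $(\tau+\delta)e$. All the estimates below are uniform in the signal.

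*Step 1: Gaussian approximation.* Fix $s>0$ and $m\in\mathbb N$, and let $N_k=\lceil ks/\delta^2\rceil$. Eventually $N_1\ge N_0$, and $\kappa=\sqrt{d/(N_1\tau^2)}\to0$.

Let $f(y)=\|y\|^2/2\tau$ for $\|y\|\le\tau$, and $f(y)=\|y\|-\tau/2$ otherwise. This function is convex. Its gradient has norm at most 1 and is $(1/\tau)$-Lipschitz. Thus, for $N\ge N_1$ and all $y$,

$$\mathbb E\|\nabla f(y+\langle X\rangle_N)-\nabla f(y)\|^2\le\kappa^2.\tag{13}$$

The function $\mu_N(\rho)=\mathbb Ef(\rho e+\langle X\rangle_N)$ is even and convex. By (13), its derivative on $[\tau,\infty)$ lies in $[1-\kappa,1]$. Set

$$\tilde Z_N=\frac{f(\langle Y\rangle_N)-\mu_N(\tau)}{\mu_N(\tau+\delta)-\mu_N(\tau)} .$$

Its mean $r_N$ is at most 0 under $\mathcal H_0$ and at least 1 under $\mathcal H_1$, with equality for boundary signals. Put $u_N=\nabla f(\langle\Xi\rangle_N)$ and $V_N=u_N^\top\langle X\rangle_N/\delta$. For small $\kappa$, Lemma 1.1(ii) and (13) give

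$$\mathbb E(\tilde Z_N-r_N-V_N)^2=O(\kappa^2/s),\qquad \mathbb P\big[\pm(\tilde Z_N-r_N)\ge\tfrac12\big]\le e^{-N\delta^2/9}.\tag{14}$$

*Step 2: Estimating the covariance.* The Gaussian vector $(V_{N_k})_{k\le m}$ has covariance

$$\Sigma_{jk}=\frac{u_{N_j}^\top u_{N_k}}{\delta^2N_{\max(j,k)}} .$$

Define $\hat\Sigma$ by replacing $u_N$ with $\nabla f(\langle Y\rangle_N)$. Both matrices are positive semidefinite, with $k$th diagonal entry at most $1/(ks)$. By (13), $\mathbb E|\hat\Sigma_{jk}-\Sigma_{jk}|\le2\kappa/s$.

We use rounding with a random offset, as in [21]. Draw one independent variable $\chi$, uniform on $[0,1]$, and write $[M]_{jk}=q\lfloor M_{jk}/q+\chi\rfloor$. For fixed $q>0$,

$$\mathbb P\big[[\hat\Sigma]\ne[\Sigma]\big]\le2m^2\kappa/(sq)\to0 .$$

*Step 3: The test.* Fix $\nu\ge2mq$, and add independent $\mathcal N(0,\nu)$ variables to $\tilde Z_{N_1},\dots,\tilde Z_{N_m}$. Feed the results to the test of Theorem 5.3(i) or (ii), designed for the covariance $[\hat\Sigma]+\nu\,\mathrm{Id}$ and for $1/I_k=1/(ks)+2\nu$. Beyond look $m$, extend this model by independent terms with vanishing variances; they are never used. Lower the positive design levels slightly below the target levels. The resulting rule is causal, by the last statement of Theorem 5.3.

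With probability tending to 1, it agrees with the rule designed for $[\Sigma]+\nu\,\mathrm{Id}$. By (14) and the added noise, the law of its input is within $o(1)$ of $\mathcal N(r,\Sigma+\nu\,\mathrm{Id})$ in total variation. That law is within $O(mq/\nu)$ of $\mathcal N(r,[\Sigma]+\nu\,\mathrm{Id})$. Given $\chi$, Theorem 5.3 applies exactly to the last law. Its bounds therefore transfer to the first $m$ looks, up to these errors. They become bounds on the sample size because, for $k\le m$,

$$\delta^2N_k\le(1+2\nu ms)I_{k-1}+s+\delta^2 .$$

Suppose the test is still running after look $m$. In case (ii), decide 1 exactly when $\tilde Z_{N_m}>\frac12$. In case (i), reject at the first $N\in\{N_m,2N_m,4N_m,\dots\}$ with $\tilde Z_N>\frac12$. By (14), this adds at most $\sum_{i\ge0}e^{-2^ims/9}$ to each positive error level. In case (i), it adds at most $\delta^2N_m\sum_{i\ge0}2^ie^{-2^ims/9}$ to $\delta^2\mathbb E[T]$ under $\mathcal H_1$.

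Choose, in this order, the design levels close to the targets, $\varepsilon$ and $s$ small, $ms$ large, $\nu$ small and $q$ small. The test then eventually belongs to $\mathcal C(\alpha,\beta)$, and its excess over the stated limits is arbitrarily small. A diagonal choice of the parameters completes the proof. ■

Thus, in this regime, arbitrary motion of the running mean costs nothing at any fixed error levels.

## VII. CONCLUSION AND PERSPECTIVES

We proved that Wald's expected information can be attained from any Gaussian sequence of test statistics with known covariance, to within one look. The test is monotone, so its error guarantees hold for time-varying means. The proof needs only convex exit events with prescribed likelihood ratios, on which the statistic does not grow with the mean. It uses no martingale and no least favourable pair.

Three questions remain open. First, the thresholds (4) are Gaussian integrals of high dimension, and our $J_k$ are large. SeqELR establishes attainability, but we have not given an efficient implementation. Second, for $\beta>0$, the worst-case sample size over all signals is determined only up to the gap in Remark 2. Third, we do not know whether Assumption 5.1 can be removed from Theorem 5.4.

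## APPENDIX A

Fix a look $k$, and write $J=J_k$, $L=J^{1/16}$ and $\eta=2J^{-1/8}$. Asymptotic notation refers to $J\to\infty$. It is uniform in the step, in $\Sigma$ and in the earlier $J_l$. Under $\mathbb P_0$ and $\mathbb P_1$, the variables $U_{k,j}$ and $Q=Z_k-U_{k-1}$ are Gaussian, with means in $[0,1]$ and variances at most $6/I_1$.

*Lemma A.1:* There is $\omega$, decaying faster than every power of $J$, such that at each step of look $k$ and for all $x$,

$$\mathbb P_1[C,U>x]\le e^{2\eta}A\,\mathbb P_0[C,U>x]+\omega,$$

$$B\,\mathbb P_0[C,U\le x]\le e^{2\eta}\,\mathbb P_1[C,U\le x]+\omega .$$

PROOF: Let $U^-$ be the statistic of the preceding step. By (2), $U=\tilde U+Q/J$, where $\tilde U=U^-+J^{-3/4}\zeta$ and $\zeta$ is independent of $(C,U^-,Q)$. The pair $(C,U^-)$ satisfies (5). Averaging over $\zeta$ shows that $(C,\tilde U)$ does too.

For all real $u$ and $|w|\le J^{-3/16}$,

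$$\Phi(u+w)\le e^\eta\,\Phi(u)+\Phi(1-L).\tag{15}$$

This is clear if $w\le0$ or $u\le-L$. Otherwise, it follows from the bound $(\log\Phi)'\le L+1$ on $[-L,\infty)$.

Condition on everything except $\zeta$. The probabilities of $[U>x]$ and $[\tilde U>x]$ are values of $\Phi$ at two points that differ by $QJ^{-1/4}$. On $[|Q|\le L]$, inequality (15) compares them in both directions. Hence, for $\theta\in\{0,1\}$, each of $\mathbb P_\theta[C,U>x]$ and $\mathbb P_\theta[C,\tilde U>x]$ is at most $e^\eta$ times the other, plus $\Phi(1-L)+\mathbb P_\theta[|Q|>L]$. This additive term decays faster than every power of $J$. The same holds for lower tails.

Passing from $U$ to $\tilde U$, applying (5), and passing back proves both claims. ■

*Lemma A.2:* The $J_k$ can be chosen, depending only on $A$, $B$, $\epsilon$ and $(I_k)$, so that (6)–(8) hold for every exit event.

PROOF: Let $E$ be an exit event of look $k$.

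*Case 1: $\max(\mathbb P_0[E],\mathbb P_1[E])\le J^{-4}$.* Adding $\theta$ to all the $r_l$ has the same effect on (2) as adding $\theta J_l^{-1/4}$ to each $\zeta_{l,j}$. For $\theta=1$, the latter shift has squared norm $\sum_{l\le k}J_l^{1/2}\le J$ up to look $k$. Differentiating the Gaussian density and applying Cauchy–Schwarz gives, for $\theta\in\{0,1\}$,

$$|\dot{\mathbb P}_\theta[E]|\le\sqrt{J\,\mathbb P_\theta[E]}\le J^{-3/2}.$$

So all the terms involving $E$ in (6)–(8) are $o(1/J)$, and these inequalities hold for large $J$.

*Case 2: $\max(\mathbb P_0[E],\mathbb P_1[E])>J^{-4}$.* Apply Lemma A.1 at the threshold defining $E$, taking a limit if it is infinite. Together with Proposition 4.1(i), this shows that both probabilities are at least a constant times $J^{-4}$, and that

$$\mathbb P_1[E]/\mathbb P_0[E]=\Lambda+o(1).\tag{16}$$

This gives (6) for large $J$.

For an upper exit, apply Lemma A.1 at $\max(x,\lambda_H)$ and use $\mathbb P_1[E]\ge A\,\mathbb P_0[E]$. We get

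$$\mathbb P_1[U>x\mid E]\le e^{2\eta}\,\mathbb P_0[U>x\mid E]+\omega/\mathbb P_1[E].$$

For a lower exit, apply it at $\min(x,\lambda_L)$ and use $B\,\mathbb P_0[E]\ge\mathbb P_1[E]$. We get

$$\mathbb P_0[U\le x\mid E]\le e^{2\eta}\,\mathbb P_1[U\le x\mid E]+\omega/\mathbb P_1[E].$$

In both cases, the integrand in

$$\mathbb E_1[U\mid E]-\mathbb E_0[U\mid E]=\int_{\mathbb R}\big(\mathbb P_1[U>x\mid E]-\mathbb P_0[U>x\mid E]\big)\,dx$$

is bounded above by $O(\eta)$. The range $|x|\le L$ therefore contributes at most $O(\eta L)=o(1)$. For $|x|>L$, the integrand is at most $O(J^4)\max_{\theta\in\{0,1\}}\mathbb P_\theta[|U|\ge|x|]$, and the integral of this bound is $o(1)$.

For $k\ge2$, Proposition 3.2(ii) thus applies with $\kappa=o(1)$. By (3), we may take

$$t=\big(1/I_{k-1}+2J_{k-1}^{-1/2}\big)^{-1}\ge I_{k-1}-2I_{k-1}^2J_{k-1}^{-1/2}.$$

Combine this with (16) and $\dot{\mathbb P}_\theta[E]=\psi'(\theta)\,\mathbb P_\theta[E]$. We obtain (7) and (8) for large $J$, provided that $I_{k-1}^2J_{k-1}^{-1/2}\le\epsilon_k/2$. For $k=1$, we have $I_0=0$ and Proposition 3.2(i) suffices.

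Each $J_k$ is subject to finitely many lower bounds, none of which involves $\Sigma$. Choosing the $J_k$ successively completes the proof. ■

## APPENDIX B

*Lemma B.1:* Let $\Gamma$ and $\Gamma'$ be positive definite $k\times k$ matrices that differ only in the off-diagonal entries of the last row and column. Suppose $\Gamma'_{jk}=\Gamma'_{kk}=\sigma^2$ for all $j$. Let $C\subset\mathbb R^{k-1}$ be convex with nonempty interior, and let $b,b'\in\mathbb R$. Define

$$\Psi(x)=\mathcal N(x\mathbf 1,\Gamma)\big(C\times(b,\infty)\big)-\mathcal N(x\mathbf 1,\Gamma')\big(C\times(b',\infty)\big).$$

If $\Psi(x_0)=0$, then $(x-x_0)\Psi(x)\ge0$ for all $x$.

PROOF: Set $\Gamma_s=(1-s)\Gamma'+s\Gamma$ and $\Delta=(\Gamma_{jk}-\sigma^2)_{j<k}$. Let $F(s,c,x)$ be the mass of $C\times(c,\infty)$ under $\mathcal N(x\mathbf 1,\Gamma_s)$.

Given that the last coordinate equals $c$, the others are Gaussian with mean

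$$y=c\mathbf 1+s\Delta(c-x)/\sigma^2$$

and a covariance depending only on $s$. Let $g_s(y)$ be their conditional probability of lying in $C$. This function is positive and smooth, and it is log-concave by Lemma 1.1(i). Write $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density.

By Plackett's identity [19], the derivative of a Gaussian density in an off-diagonal covariance equals its mixed second derivative in the two corresponding means. Therefore

$$\partial_cF=-\varphi_\sigma(c-x)\,g_s(y),\qquad \partial_sF=\varphi_\sigma(c-x)\,\Delta^\top\nabla g_s(y).$$

The mass of $C\times\mathbb R$ does not depend on $s$, and $\partial_cF<0$. So there is a smooth function $c(s)$ with $c(0)=b'$ that keeps $F(s,c(s),x_0)$ constant. Since $\Psi(x_0)=0$, we have $c(1)=b$. Along this path,

$$\frac d{ds}F(s,c(s),x)=\varphi_\sigma(c(s)-x)\,g_s(y)\,\big[\Delta^\top\nabla\log g_s(y)-c'(s)\big].$$

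The bracket vanishes at $x=x_0$. As $x$ increases, $y$ moves in the direction $-\Delta$, so the bracket is nondecreasing in $x$ by log-concavity. Integrating over $s\in[0,1]$ proves the claim. ■
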